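# Pure Exploitation Is Eventually Optimal for Concave Single Asset Management Problems over Finite and Infinite Horizons

Claude

*Autonomous unpublished manuscript*

## Abstract

Nascimento and Powell proved that their SPAR-MultiPeriod algorithm, which never explores, learns optimal slopes and decisions in finite horizon concave storage problems, provided that its own iterates satisfy a technical condition. We replace that condition by deterministic properties of the one-period problem. We also extend the theorem, with the update rule unchanged, to a single infinite trajectory under discounted or average reward. Almost surely, all slopes converge, the limit is optimal at every state visited infinitely often, and only finitely many decisions are suboptimal. When the optimal slopes are unique, Robbins–Monro stepsizes suffice. Under average reward they need not be unique. The result then holds for stepsizes of order $N^{-p}$, where $N$ is the visit count and $2/3<p\le1$, and it can fail for each $p\in(1/2,2/3]$. Nothing is assumed about relative visit frequencies or boundedness of the iterates.

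## 1 Introduction

We prove that a purely greedy approximate dynamic programming algorithm for managing a single asset makes only finitely many mistakes, whether the horizon is finite, infinite and discounted, or infinite and undiscounted. The asset level is an integer, and contributions depend on an exogenous Markov process whose law is unknown. The algorithm stores the slopes of a concave approximation of the value function. It acts as if they were correct and samples only the two slopes next to the level it occupies.

Batteries, reservoirs, cash accounts and warehouses are typical applications. Most of them operate indefinitely and cannot be reset between learning episodes, so it matters what is learned along one trajectory.

The algorithm is SPAR-MultiPeriod, due to Nascimento & Powell (2007). It descends from the two-stage method of Powell et al. (2004) and the lagged acquisition method of Nascimento & Powell (2009). The main theorem of the 2007 paper says that the slopes converge to the optimal ones at the accumulation points of the trajectory. That theorem has two restrictions. First, it assumes that whenever the iterates lie between certain bounds at the accumulation points, their images under the dynamic programming operator lie between the images of those bounds at the visited states (conditions (28)–(30) there). This has to be established for each application, and the journal version (Nascimento & Powell 2013) also rests on a technical condition. Second, the proof is a backward induction from a terminal period.

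The average reward case is the hardest. There is no terminal period and no contraction, and the optimal slopes may form a continuum (see Schweitzer & Federgruen 1978 for the general phenomenon). Two slope vectors that are both optimal can prescribe opposite trades, so approaching the set of optimal vectors is not enough. Moreover, the greedy rule may visit some states infinitely often but with vanishing frequency.

Several of our tools come from earlier work. Rescaling to prove boundedness goes back to Tsitsiklis (1994) and Borkar & Meyn (2000). Treating upper and lower limits as sub- and supersolutions is the method of Barles & Souganidis (1991). The averaged noise in Lemma 3 and the range $2/3<p\le1$ appear in the analysis of synchronous nonexpansive iterations by Bravo & Cominetti (2024). Our counting of passages across a cut is related to the balance arguments of Hendrickx & Tsitsiklis (2013). The new ingredients are a description of the only way in which slopes could oscillate (Lemma 2) and the argument that excludes it under greedy sampling.

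Other approaches do not give this result. Average reward Q-learning converges when every state–action pair is updated with positive frequency (Abounadi et al. 2001, Wan et al. 2024). Blaser & Zhang (2024) treat nonexpansive iterations driven by a fixed ergodic chain, whereas our sampling is chosen by the iterates. Monotone-ADP (Jiang & Powell 2015) requires exploration. Liang et al. (2026) and Maran et al. (2026) give regret bounds without exploration in episodic problems, by reusing exogenous observations at states other than the visited one. Their guarantees are finite-sample, while ours are asymptotic.

We make three contributions: a) we prove convergence without any condition on the iterates; b) we cover infinite horizons, including average reward with non-unique optimal slopes, and show that the number of suboptimal decisions is finite; c) we show by examples that neither our sensitivity bound nor our range of stepsize exponents can be simply relaxed.

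Section 2 defines the problem class and section 3 recalls the algorithm. Section 4 contains the theorems, section 5 applies them to inventory and storage systems, and section 6 concludes. Auxiliary results are proved in the appendix.

## 2 The Storage Class and Its Model

The information process $(W_n)_{n\ge1}$ is an irreducible, possibly periodic, Markov chain on a finite set, with unknown transition matrix $P$. We write $w\to w'$ when $P(w,w')>0$. The post-decision state is $S_n=(W_n,R_n)$, with asset level $R_n\in\{0,\dots,B(W_n)\}$.

From state $(w,r)$, the manager observes the next information $w'$ and chooses the next level $y$. Let $C_{ww'}(r,y)$ be the largest contribution of a decision vector leading from $r$ to $y$, or $-\infty$ if there is none. Each $r$ has at least one feasible $y$. The future is discounted by $\gamma(w')\in[0,1]$, and the optimality equation is

$$g+V(w,r)=\sum_{w'}P(w,w')\max_y\{C_{ww'}(r,y)+\gamma(w')V(w',y)\}.\tag{1}$$

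We call the problem *discounted* if $\gamma(w)<1$ for some $w$. In that case we set $g=0$. The solution $V$ is then unique, because the matrix $(P(w,w')\gamma(w'))$ has spectral radius less than one. If $\gamma\equiv1$, the problem is *undiscounted* and the criterion is average reward.

A problem with periods $0,\dots,T$, run repeatedly, is a discounted problem in this sense, even if its own discount factor is one. Include the period in $w$, follow period $T$ by a fresh period $0$ whose contribution ignores the old level, and put $\gamma=0$ in period $T$.

Fix $w\to w'$ and a nonincreasing vector $u\in\mathbb R^{B(w')}$. Dropping the subscripts $ww'$, define

$$F(r,u)=\max_y\Big\{C(r,y)+\sum_{j=1}^{y}u(j)\Big\},\qquad G(i,u)=F(i,u)-F(i-1,u).\tag{2}$$

Let $Y(r,u)$ be the set of maximizers in (2), let $e$ be the vector of ones, and let $\|\cdot\|$ be the maximum norm. The problem class is defined by the following properties. The first three are required for all $w\to w'$ and all nonincreasing $u$.

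* **(A1)** $C(r,\cdot)$ is finite exactly on an interval of integers and is concave there.
* **(A2)** $G(i,u)$ is nonincreasing in $i$.
* **(A3)** $0\le G(i,u+\eta e)-G(i,u)\le\eta$ for all $\eta>0$.
* **(A4)** If $\gamma\equiv1$, the problem is weakly communicating. That is, there is a set of states that every policy enters almost surely and no policy leaves, and within which each state can be reached from each other under some policy.

We use the standard fact that a finite weakly communicating problem has a solution of (1), and that in every solution $g$ is the optimal average reward from every state (Puterman 1994, Chapters 8–9).

Properties (A2) and (A3) are conditions (16) and (18) of Nascimento & Powell (2007), imposed for each transition rather than in expectation, and before discounting. They are therefore somewhat stronger than those conditions, although this is the form in which that paper checks them in its application. Proposition 3(a) shows that some strengthening is unavoidable once the technical condition is dropped.

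Let $\mathcal C$ be the cone of arrays $v=(v(w,i))$, $1\le i\le B(w)$, that are nonincreasing in $i$. Write $v(w)=v(w,\cdot)$. We call $v^*\in\mathcal C$ an *optimal slope vector* if $v^*(w,i)=V(w,i)-V(w,i-1)$ for some solution $V$ of (1).

## 3 The SPAR-MultiPeriod Algorithm

Figure 1 states the algorithm with a single time index.

> **STEP 0:** Take any $v_1\in\mathcal C$ and any initial state. Set $n=1$.
>
> **STEP 1:** Choose a stepsize $\alpha_n\in[0,1]$. Then observe $W_{n+1}$ and put $u=\gamma(W_{n+1})v_n(W_{n+1})$.
>
> **STEP 2:** Choose $R_{n+1}\in Y_{W_nW_{n+1}}(R_n,u)$, breaking ties in any way.
>
> **STEP 3:** For each $i\in\{R_n,R_n+1\}$ with $1\le i\le B(W_n)$, set
> $$v_{n+1}(W_n,i)=(1-\alpha_n)v_n(W_n,i)+\alpha_nG_{W_nW_{n+1}}(i,u).$$
>
> **STEP 4:** Restore concavity by setting
> $$v_{n+1}(W_n,i)=\begin{cases}\max\{v_n(W_n,i),\,v_{n+1}(W_n,R_n)\},& i<R_n,\\ \min\{v_n(W_n,i),\,v_{n+1}(W_n,R_n+1)\},& i>R_n+1.\end{cases}$$
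>
> **STEP 5:** Keep all other slopes, increase $n$ and return to STEP 1.

*Figure 1: SPAR-MultiPeriod along one trajectory.*

We say that a slope is *updated* in STEP 3, and *raised* or *lowered* if STEP 4 changes it. By (A2) the two updated slopes remain in order, so $v_n\in\mathcal C$ for all $n$. For the same reason, the averaging case of the original projection never occurs. On a repeated finite horizon problem, Figure 1 is therefore the original algorithm.

Let $\mathcal S^*$ be the random set of states visited infinitely often. Let $\mathcal A^*$ be the set of slopes updated infinitely often. These are the slopes $(w,r)$ and $(w,r+1)$, where they exist, with $(w,r)\in\mathcal S^*$.

Let $\mathcal F_n$ contain the history, including $\alpha_n$, just before $W_{n+1}$ is observed. Exogeneity means that $\mathbb P(W_{n+1}=w'\mid\mathcal F_n)=P(W_n,w')$. We always assume that, almost surely,

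$$\sum_n\alpha_n^2<\infty,\qquad \sum_n\alpha_n1_{\{S_n=s\}}=\infty\quad\text{for all }s\in\mathcal S^*.\tag{3}$$

Let $N_n(s)$ count the visits to $s$ up to and including time $n$, and put $N_n=N_n(S_n)$. The stepsizes have *exponent $p$* if, almost surely,

$$0<\liminf_n\alpha_nN_n^p\le\limsup_n\alpha_nN_n^p<\infty.\tag{4}$$

For $1/2<p\le1$, (4) implies (3). The rule $\alpha_n=1/N_n$ suggested by Nascimento and Powell has exponent one.

## 4 Convergence Analysis

Our goal is to show that, almost surely, $v_n$ converges and there is an optimal slope vector $v^*$ with

$$\lim_n v_n(w,i)=v^*(w,i)\qquad\text{for all }(w,i)\in\mathcal A^*.\tag{5}$$

From this we deduce that all decisions after some finite time are optimal.

### 4.1 Outline of the Proofs

The proof of (5) has four parts. Part 1 shows that the slopes stay bounded.

Part 2 compares their upper and lower limits. If these differ, the problem must be undiscounted and must have parallel *lanes* of asset levels $\rho(w),\dots,\rho(w)+q$. The slopes between the lanes oscillate, and a change of lane requires one of them to reach an end of its range. This structure forces the optimal slopes to be non-unique.

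Part 3 rules out the oscillation. Both ends of the range would have to be approached at all late times, in different information states. The information process keeps travelling from one of these states to the other, and each passage pulls a top slope down.

Part 4 identifies the limit. It uses the fact that a sample slope depends only on the two slopes next to the level chosen by the greedy rule.

### 4.2 The Dynamic Programming Operator and Its Fixed Points

For a transition $w\to w'$, a *staircase* is a map $y:\{0,\dots,B(w)\}\to\{0,\dots,B(w')\}$ with increments in $\{0,1\}$. It *steps at $i$* if $y(i)=y(i-1)+1$. It is *optimal for $u$* if $y(r)\in Y(r,u)$ for every $r$.

**Proposition 1.** *Let $u,u'$ be nonincreasing.*

*(a) If $y_0\in Y(r,u)$, some staircase optimal for $u$ has $y(r)=y_0$.*

*(b) There are staircases $y_1,\dots,y_m$, with $y_1$ optimal for $u$ and $y_m$ optimal for $u'$, and weights $\lambda_h>0$ summing to one, such that for all $i$,*

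$$G(i,u')-G(i,u)=\sum_{h:\ y_h\text{ steps at }i}\lambda_h\,(u'-u)(y_h(i)).\tag{6}$$

*(c) Suppose $y_0\in Y(r,u)$ and $u'$ agrees with $u$ at $y_0$ and $y_0+1$. Then $y_0\in Y(r,u')$, and $G(i,u')=G(i,u)$ for $i\in\{r,r+1\}$. Indices out of range are ignored.*

The dynamic programming operator on slopes is

$$(Hv)(w,i)=\sum_{w'}P(w,w')\,G_{ww'}\big(i,\gamma(w')v(w')\big).$$

Let $H_0$ be the same operator with every finite contribution replaced by zero. It is positively homogeneous, and $\sup_v\|Hv-H_0v\|<\infty$.

**Proposition 2.**

*(a) $H$ and $H_0$ map $\mathcal C$ into itself and are monotone and nonexpansive there. The fixed points of $H$ in $\mathcal C$ are exactly the optimal slope vectors.*

*(b) Every nonempty closed convex set $\mathcal D\subseteq\mathcal C$ with $H\mathcal D\subseteq\mathcal D$ contains a fixed point of $H$.*

*(c) If $v\in\mathcal C$ and $0\le v\le H_0v$, then $v=0$.*

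Both propositions are proved in the appendix.

### 4.3 Technical Elements

Replacing each level $r$ by $B(w)-r$ reverses the order and the sign of the slopes, and preserves the assumptions and the algorithm. Each one-sided statement therefore has a *mirror image*, which we use without separate proof.

Put $K_n=\max\{1,\|v_1\|,\dots,\|v_n\|\}$. By (6), the sample slopes are $O(K_n)$. A raised or lowered slope moves no further than the updated slope it copies, so

$$\|v_{n+1}-v_n\|=O(\alpha_nK_n).\tag{7}$$

If $(w,i)$ is updated at time $n$, let $\xi_n(w,i)$ be its sample slope minus $(Hv_n)(w,i)$. Otherwise let $\xi_n(w,i)=0$. The following three facts hold almost surely.

**(E1)** For each slope, $\sum_n\alpha_n\xi_n(w,i)/K_n$ converges. Indeed, its terms are martingale differences of size $O(\alpha_n)$, and (3) holds. If $K_n$ is bounded, Abel's test shows that $\sum_n\alpha_n\xi_n(w,i)$ converges too.

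**(E2)** If $(w,r)\in\mathcal S^*$ and $w\to w'$, then $S_n=(w,r)$ and $W_{n+1}=w'$ for infinitely many $n$. This is the conditional Borel–Cantelli lemma.

**(E3)** For distinct information states $w^+,w^-$, a *passage* starts at a visit to $w^+$ and ends at the next visit to $w^-$. The following passage starts at the next visit to $w^+$. The $j$th passage starts at time $\mu j+o(j^{2/3})$, for a constant $\mu>0$. This follows from the law of the iterated logarithm, since the gaps between starting times are i.i.d. with finite variance.

One more almost sure estimate, (15), is established in the proof of Lemma 3. We fix a sample path on which all of these hold. Constants may depend on the path, and "late" means "for all sufficiently large $n$".

### 4.4 Almost Sure Convergence of the Slopes

**Theorem 1.** *Assume (A1)–(A4) and (3). Assume also at least one of the following:*

*(i) the optimal slope vector is unique, as it is in every finite horizon or discounted problem;*

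*(ii) the stepsizes have exponent $p\in(2/3,1]$.*

*Then, almost surely, $v_n$ converges and (5) holds for an optimal slope vector $v^*$. If there are several optimal slope vectors, $v^*$ may depend on the sample path.*

**Proof.** We state three lemmas as they are needed and prove them in the appendix. The first one handles the projection.

**Lemma 1.** *Suppose $(w,i)$ is updated or raised infinitely often. Then*

$$\limsup_n\frac{v_n(w,i)}{K_n}\le\max\Big\{0,\ \limsup_n\frac{(Hv_n)(w,i)}{K_n}\Big\}.$$

*If $K_n$ is bounded, then also $\limsup_nv_n(w,i)\le\limsup_n(Hv_n)(w,i)$.*

A slope to which Lemma 1 does not apply is eventually nonincreasing in $n$.

**Part 1: boundedness.** Suppose $K_n\to\infty$, and let $\beta=\max\{0,\limsup_nv_n/K_n\}\in\mathcal C$, taken componentwise. Since $Hv_n/K_n=H_0(v_n/K_n)+o(1)$, Proposition 2(a) gives $\limsup_nHv_n/K_n\le H_0\beta$. Also $H_0\beta\ge0$.

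A slope with $\beta(w,i)>0$ is not eventually nonincreasing, so Lemma 1 applies to it. Hence $\beta\le H_0\beta$, and $\beta=0$ by Proposition 2(c). Together with the mirror image, this gives $\|v_n\|/K_n\to0$. But $\|v_n\|=K_n$ infinitely often. This contradiction shows that $K_n$ is bounded.

**Part 2: the structure of an oscillation.** Let $U=\limsup_nv_n$ and $L=\liminf_nv_n$. Both lie in $\mathcal C$. Suppose that $\Delta=\|U-L\|>0$.

A slope with $U(w,i)>L(w,i)$ is not eventually monotone. Lemma 1, its mirror image and Proposition 2(a) give

$$U(w,i)\le(HU)(w,i),\quad L(w,i)\ge(HL)(w,i)\qquad\text{whenever }U(w,i)>L(w,i).\tag{8}$$

**Lemma 2.** *If (8) holds and $\Delta>0$, then $\gamma\equiv1$. Moreover, there are an integer $q\ge1$, integers $0\le\rho(w)\le B(w)-q$ and real numbers $\varphi(w)$ with the properties below. For $v\in\mathcal C$, use the coordinates*

$$x(w,k)=\frac{v(w,\rho(w)+k)-\varphi(w)}{\Delta}.\tag{9}$$

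*(a) For $v=U$, we have $x(w,k)=1$ when $1\le k\le q$, and $x(w,k)<1$ when $k>q$. For $v=L$, we have $x(w,k)=0$ when $1\le k\le q$, and $x(w,k)>0$ when $k<1$.*

*(b) Let $v\in\mathcal C$, $w\to w'$, $0\le\ell\le q$ and $\rho(w')+\ell'\in Y(\rho(w)+\ell,v(w'))$. If $\ell'>\ell$, then $x(w',\ell')\ge1$. If $\ell'<\ell$, then $x(w',\ell'+1)\le0$.*

*(c) For $1\le k\le q$ there are numbers $\zeta(w,w',k)$ with $\sum_{w'}P(w,w')\zeta(w,w',k)=0$ such that, for all $v\in\mathcal C$ and $w\to w'$,*

$$\min\{x(w',k),1\}\le\frac{G_{ww'}(\rho(w)+k,v(w'))-\varphi(w)}{\Delta}-\zeta(w,w',k)\le\max\{x(w',k),0\}.$$

For each $c\in[0,1]$, the set $\{v\in\mathcal C:x(w,1)=c\text{ for all }w\}$ is nonempty, closed and convex. It is invariant under $H$ by (c), so it contains an optimal slope vector by Proposition 2. These sets are disjoint. Under hypothesis (i) this is a contradiction, and so $\Delta=0$.

**Part 3: excluding the oscillation under (ii).** Continue to suppose $\Delta>0$. Let $x_n$ be the coordinates (9) of $v_n$. Write $[w,k]$ for the slope $(w,\rho(w)+k)$, and call $\ell_n=R_n-\rho(W_n)$ the current *lane*.

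*The trajectory stays in lanes $0,\dots,q$.* By Lemma 2(a), for late $n$ we have $x_n(w,k)<1$ for $k>q$ and $x_n(w,k)>0$ for $k<1$. By Lemma 2(b), these lanes are never left once they are entered at a late time.

They are entered at arbitrarily late times. The sequence $x_n(w,q)$ has lower limit $0$ and upper limit $1$. A raise leaves it at most $x_{n+1}(w,q+1)$, whose upper limit is less than $1$. So $[w,q]$ is updated infinitely often, which requires $\ell_n\in\{q-1,q\}$. Thus $0\le\ell_n\le q$ for late $n$. From now on we keep only the coordinates $1\le k\le q$.

**Lemma 3.** *Under (ii), $\max_wx_n(w,q)\to1$ and $\min_wx_n(w,1)\to0$.*

*Windows in which the top slopes do not change.* Let $n(t)$ be the least $n\ge1$ with $\sum_{m<n}m^{-p}\ge t$. For integers $h\ge0$ and $t\in[0,1]$, put

$$\Lambda_h(t)=\sum_{n(h)\le n<n(h+t)}\alpha_n,\qquad X_h(t)=x_{n(h+t)}.$$

Summing (4) state by state gives $\sum_{m<n}\alpha_m=O(\sum_{m<n}m^{-p})$. Hence $\sum_{h'<h}\Lambda_{h'}(1)=O(h)$, and $\Lambda_h(1)$ is bounded along a subsequence.

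By (7), $\|x_{n+1}-x_n\|\le c_0\alpha_n$ for some $c_0$. So $\Lambda_h$ and the components of $X_h+c_0\Lambda_h$ are nondecreasing in $t$. By Helly's selection theorem, $\Lambda_h\to\Lambda$ and $X_h\to X$ pointwise along a further subsequence, to which we now restrict $h$. The components of $X$ lie in $[0,1]$.

Let $J(t)=\{[w,k]:X(t)(w,k)=1\}$. Among the continuity points of $\Lambda$ in $(0,1)$, choose $t_0$ to minimize $|J(t_0)|$, and put $J=J(t_0)$. By concavity, $J$ is closed under decreasing $k$. By Lemma 3, there are information states $w^+$ and $w^-$ such that

$$[w^+,k]\in J,\qquad[w^-,k]\notin J\qquad\text{for all }1\le k\le q.\tag{10}$$

Choose $\eta\in(0,1/2]$ with $X(t_0)\le1-2\eta$ off $J$. Let $P_{\min}$ be the smallest positive entry of $P$, and put $\varepsilon=\eta P_{\min}/4$. Choose a continuity point $t_1\in(t_0,1)$ of $\Lambda$ with $c_0(\Lambda(t_1)-\Lambda(t_0))<\varepsilon$.

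*Window $h$* runs from time $n(h+t_0)$ to time $n(h+t_1)$. For large $h$, throughout this window,

$$1-\varepsilon\le x_n\le1+\varepsilon\ \text{ on }J,\qquad x_n\le1-\eta\ \text{ off }J.\tag{11}$$

In particular $J(t_1)\subseteq J$, and minimality gives $J(t_1)=J$. The net change of each coordinate in $J$ over window $h$ therefore tends to zero.

*Exposed slopes receive vanishing total stepsize.* Call $[w,k]\in J$ *exposed* if $[w',k]\notin J$ for some $w\to w'$. Let $a_h(w,k)$ be the sum of the stepsizes of its updates in window $h$. We prove by downward induction on $k$ that $a_h(w,k)\to0$ for every exposed slope.

A raise of $[w,k]$ in the window copies an updated slope $[w,k']$ with $k<k'\le q$. By (11), that slope lies in $J$. It is exposed as well, because $[w',k]\notin J$ implies $[w',k']\notin J$. Each raise is at most $c_0\alpha_n$, so by the induction hypothesis the raises total $o(1)$.

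By Lemma 2(c) and (11), the coordinate $(w,k)$ of $Hv_n$ is at most $1+\varepsilon-\eta P_{\min}=1-3\varepsilon$. On the other hand $x_n(w,k)\ge1-\varepsilon$. By (E1), the noise totals $o(1)$ over the window. Lowering only decreases the slope. Hence the net change of $x_n(w,k)$ is at most

$$-2\varepsilon\,a_h(w,k)+o(1).$$

Since the net change tends to zero, $a_h(w,k)\to0$.

*Every passage updates an exposed slope.* Put $k_n=\max\{\ell_n,1\}$, so that $[W_n,k_n]$ is updated at time $n$. Suppose that $n$ is in the window and that this slope is in $J$ but not exposed. Then $[W_{n+1},k_n]\in J$, and we claim that $[W_{n+1},k_{n+1}]\in J$.

This is clear if $k_{n+1}\le k_n$. Otherwise $k_{n+1}=\ell_{n+1}>\ell_n$. Lemma 2(b) then gives $x_n(W_{n+1},k_{n+1})\ge1$, and (11) proves the claim. In view of (10), each passage from $w^+$ to $w^-$ inside the window contains an update of an exposed slope.

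The window has length of order $n(h)^p$, and $n(h+1)=O(n(h))$. By (E3), it contains at least $c\,n(h)^p$ disjoint passages, for some $c>0$. By (4) and $N_n\le n$, every stepsize in it is at least $c'n(h)^{-p}$, for some $c'>0$. The exposed slopes thus receive total stepsize at least $cc'$, which contradicts $a_h\to0$. Hence $\Delta=0$ under (ii) as well.

**Part 4: the limit.** We now know that $v_n\to v_\infty$. By Lemma 1 and its mirror image, $v_\infty=Hv_\infty$ on $\mathcal A^*$. Consider

$$\mathcal D=\{v\in\mathcal C:\ v=v_\infty\text{ on }\mathcal A^*\}.$$

Take $(w,r)\in\mathcal S^*$ and $w\to w'$. By (E2), some move from $(w,r)$ to a state $(w',y)$ is made infinitely often. Then $(w',y)\in\mathcal S^*$, and passing to the limit in STEP 2 gives $y\in Y(r,\gamma(w')v_\infty(w'))$.

Every $v\in\mathcal D$ agrees with $v_\infty$ at the slopes next to $(w',y)$. By Proposition 1(c), $v$ and $v_\infty$ give the same sample slopes at $r$ and $r+1$. Averaging over $w'$ shows that $Hv=Hv_\infty=v_\infty$ on $\mathcal A^*$. So $H\mathcal D\subseteq\mathcal D$, and Proposition 2 provides an optimal slope vector $v^*\in\mathcal D$. This is (5). ∎

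### 4.5 Optimality of the Decisions

**Theorem 2.** *Under the hypotheses of Theorem 1, almost surely, every decision after some finite time attains the maximum in (1), simultaneously for all solutions $V$ of (1). If $\gamma\equiv1$, then also*

$$\frac1n\sum_{m=1}^nC_{W_mW_{m+1}}(R_m,R_{m+1})\to g\qquad\text{almost surely.}$$

**Proof.** Call a move *recurrent* if it is made infinitely often. All late moves are recurrent. Let $V^*$ be a solution of (1) with slopes $v^*$. As in Part 4, Proposition 1(c) shows that each recurrent move attains the maximum for $V^*$. This settles the discounted case.

Now let $\gamma\equiv1$ and let $V$ be any solution. Let $(w,r)$ minimize $D=V-V^*$ over $\mathcal S^*$. For each $w\to w'$, choose any recurrent move from $(w,r)$ to a state $(w',y_{w'})$. Then

$$\begin{aligned}g+V(w,r)&\ge\sum_{w'}P(w,w')\big[C_{ww'}(r,y_{w'})+V(w',y_{w'})\big]\\&=g+V^*(w,r)+\sum_{w'}P(w,w')D(w',y_{w'})\ \ge\ g+V(w,r).\end{aligned}$$

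Equality holds throughout. So every recurrent move from $(w,r)$ attains the maximum for $V$ and ends at another minimizer of $D$. Recurrent moves lead from any state of $\mathcal S^*$ to any other, so all of them attain the maximum for $V$.

Finally, fix a deterministic solution $V$. For late $n$, the contribution plus $V(S_{n+1})$ equals $\max_y\{C_{W_nW_{n+1}}(R_n,y)+V(W_{n+1},y)\}$. This maximum has conditional mean $g+V(S_n)$ given $\mathcal F_n$. Summing over $n$ and applying the strong law for bounded martingale differences gives the last assertion. ∎

### 4.6 Limits of the Hypotheses

**Proposition 3.**

*(a) There is a finite horizon problem that satisfies (A1), (A2), and (A3) with upper bound $2\eta$, and whose operator $H$ is monotone and nonexpansive, on which the algorithm makes a suboptimal decision in every episode.*

*(b) For each $p\in(1/2,2/3]$ there are an undiscounted problem satisfying (A1)–(A4) and stepsizes with exponent $p$ for which, almost surely, $v_n$ does not converge and infinitely many decisions are suboptimal for each solution of (1).*

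The examples are in the appendix.

## 5 An Inventory and Storage Application

### 5.1 Problem Description

In each period the manager performs $m$ operations, such as selling, buying, charging, discharging or spilling. They take the level through integers $r=z_0,z_1,\dots,z_m=y$ in $[0,B]$ and earn

$$\Phi(z)=\sum_kf_k(z_k)+\sum_{k<l}c_{kl}(z_l-z_k).$$

Each $f_k$ and $c_{kl}$ is concave on an interval of integers, equals $-\infty$ elsewhere, and may depend arbitrarily on $(w,w')$. These functions express holding costs, transaction costs, price impact and rate limits. We assume that each initial level has a feasible plan. The contribution $C(r,y)$ is the maximum of $\Phi$ over the intermediate levels.

The inventory system of Nascimento & Powell (2007) is an instance with $m=2$. It sells $z_0-z_1\in[0,D]$ units at price $P^s$, where $D$ is the demand, and then buys $z_2-z_1\in[0,M]$ units at price $P^r$.

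### 5.2 Problem Class Properties

The next result is a standard consequence of $L^\natural$-concavity (Murota 2003; see Zipkin 2008 for its use in inventory theory). We include the short argument.

**Proposition 4.** *The model of section 5.1 satisfies (A1)–(A3).*

**Proof.** For plans $z,z'$, let $z^-$ and $z^+$ be their midpoint rounded down and rounded up, componentwise. In each coordinate, and in each difference of coordinates, $z^-$ and $z^+$ have the same sum as $z$ and $z'$ and differ by at most one. Concavity gives

$$\Phi(z)+\Phi(z')\le\Phi(z^-)+\Phi(z^+).$$

The same inequality follows for the objective in (2) as a function of $(r,y)$. Taking equal initial levels and $u=0$ gives (A1). Taking optimal plans from $r-1$ and $r+1$ gives (A2).

If the maximizers $y$ at $i-1$ and $y'$ at $i$ are unique, the inequality forces $y=\lfloor(y+y')/2\rfloor$, so $y'-y\in\{0,1\}$. Along the line $u+\eta e$, the maximizers are unique for all but finitely many $\eta$, and there $G(i,u+\eta e)$ has derivative $y'-y$. Integrating gives (A3). ∎

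### 5.3 Verification of the Assumptions

For finite horizon and discounted problems nothing remains to be checked. In particular, the inventory system needs neither the price ordering $P^s\ge P^r$ nor the large order bound, condition (48), under which the technical condition was verified in 2007.

For average reward, suppose that keeping the level unchanged is always feasible. Suppose also that each move between adjacent levels is feasible on some transition. Then every state can be reached from every other by waiting for suitable information, so (A4) holds. The inventory system with capacity $B$ has these properties if $M\ge1$ and demand is sometimes positive. Theorems 1 and 2 then apply with $\alpha_n=1/N_n$ and any initial slopes in $\mathcal C$.

## 6 Conclusions

Under deterministic conditions on the one-period problem, SPAR-MultiPeriod converges and eventually acts optimally. It needs no exploration, resets, discounting or uniqueness of the optimal slopes.

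The results give no rate of convergence and no bound on the expected number of mistakes. They also retain a scalar asset and finitely many information states. The stepsizes in Proposition 3(b) depend on the iterates, so we leave open whether the exact rule $\alpha_n=N_n^{-p}$ can fail for $1/2<p\le2/3$.

## References

Abounadi, J., Bertsekas, D. & Borkar, V. S. (2001). Learning algorithms for Markov decision processes with average cost. *SIAM J. Control Optim.* 40, 681–698.

Barles, G. & Souganidis, P. E. (1991). Convergence of approximation schemes for fully nonlinear second order equations. *Asymptotic Anal.* 4, 271–283.

Blaser, E. & Zhang, S. (2024). Asymptotic and finite sample analysis of nonexpansive stochastic approximations with Markovian noise. arXiv:2409.19546.

Borkar, V. S. & Meyn, S. P. (2000). The O.D.E. method for convergence of stochastic approximation and reinforcement learning. *SIAM J. Control Optim.* 38, 447–469.

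Bravo, M. & Cominetti, R. (2024). Stochastic fixed-point iterations for nonexpansive maps: convergence and error bounds. *SIAM J. Control Optim.* 62; arXiv:2208.04193.

Hendrickx, J. M. & Tsitsiklis, J. N. (2013). Convergence of type-symmetric and cut-balanced consensus seeking systems. *IEEE Trans. Automat. Control* 58, 214–218.

Jiang, D. R. & Powell, W. B. (2015). An approximate dynamic programming algorithm for monotone value functions. *Oper. Res.* 63, 1489–1511.

Liang, H., Cheng, J., Sinclair, S. R. & Du, Y. (2026). Is pure exploitation sufficient in exogenous MDPs with linear function approximation? arXiv:2601.20694.

Maran, D., Salaorni, D. & Restelli, M. (2026). Learning in Markov decision processes with exogenous dynamics. arXiv:2603.02862.

Murota, K. (2003). *Discrete Convex Analysis*. SIAM.

Nascimento, J. M. & Powell, W. B. (2007). An optimal approximate dynamic programming algorithm for concave single asset management problems. Manuscript, Princeton University.

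Nascimento, J. M. & Powell, W. B. (2009). An optimal approximate dynamic programming algorithm for the lagged asset acquisition problem. *Math. Oper. Res.* 34, 210–237.

Nascimento, J. M. & Powell, W. B. (2013). An optimal approximate dynamic programming algorithm for concave, scalar storage problems with vector-valued controls. *IEEE Trans. Automat. Control* 58, 2995–3010.

Powell, W. B., Ruszczyński, A. & Topaloglu, H. (2004). Learning algorithms for separable approximations of discrete stochastic optimization problems. *Math. Oper. Res.* 29, 814–836.

Puterman, M. L. (1994). *Markov Decision Processes*. Wiley.

Schweitzer, P. J. & Federgruen, A. (1978). The functional equations of undiscounted Markov renewal programming. *Math. Oper. Res.* 3, 308–321.

Tsitsiklis, J. N. (1994). Asynchronous stochastic approximation and Q-learning. *Machine Learning* 16, 185–202.

Wan, Y., Yu, H. & Sutton, R. S. (2024). On convergence of average-reward Q-learning in weakly communicating Markov decision processes. arXiv:2408.16262.

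Zipkin, P. (2008). On the structure of lost-sales inventory models. *Oper. Res.* 56, 937–944.

## A Appendix

**Proof of Proposition 1.** (a) Call $u$ *regular* if each $Y(r,u)$ is a single point $y(r)$. The other vectors lie in finitely many hyperplanes, so regular vectors are dense among the nonincreasing ones. For regular $u$ and small $\eta>0$,

$$G(i,u+\eta e)-G(i,u)=\eta\,(y(i)-y(i-1)).$$

By (A3), $y$ is a staircase.

For general $u$, add $\varepsilon$ to the entries $j\le y_0$ and subtract $\varepsilon$ from the others. The vector stays nonincreasing, and $y_0$ becomes the unique maximizer at $r$. Perturb it slightly to a regular vector with the same property. As $\varepsilon\to0$, some staircase occurs infinitely often, and it is optimal for $u$ by continuity.

(b) Each staircase is optimal for $u+\theta(u'-u)$ on a closed, possibly empty, interval of $\theta\in[0,1]$. By (a), these intervals cover $[0,1]$. Their endpoints divide $[0,1]$ into closed pieces of lengths $\lambda_h>0$, on each of which one staircase $y_h$ is optimal. On piece $h$, the derivative of $G(i,u+\theta(u'-u))$ is $(u'-u)(y_h(i))$ if $y_h$ steps at $i$, and zero otherwise. Integrating gives (6).

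(c) By (A1), optimality of $y_0$ is decided by comparison with $y_0\pm1$. Hence $y_0\in Y(r,u')$. By (a),

$$\begin{aligned}G(r+1,u)&=\max\{C(r+1,y_0),\ C(r+1,y_0+1)+u(y_0+1)\}-C(r,y_0),\\G(r,u)&=C(r,y_0)-\max\{C(r-1,y_0),\ C(r-1,y_0-1)-u(y_0)\}.\end{aligned}$$

The same formulas hold for $u'$. ∎

**Proof of Proposition 2.** (a) For $H$, invariance of $\mathcal C$ follows from (A2), and monotonicity and nonexpansiveness follow from (6). These properties pass to $H_0v=\lim_{K\to\infty}H(Kv)/K$.

Let $\mathcal TV$ denote the right side of (1). If $V$ has slopes $v$, then $\mathcal TV$ has slopes $Hv$. So the slopes of any solution are fixed by $H$.

Conversely, if $Hv=v$, then $b=\mathcal TV-V$ depends only on $w$. The equation $g+f=b+P(\gamma f)$ has a solution $f=f(w)$. In the discounted case take $g=0$, and otherwise take $g$ to be the stationary mean of $b$. Then $V+f$ solves (1).

(b) The formula for $H$ makes sense for all slope arrays. Give an array $v$ the norm

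$$\max_w\big[\max_rV(w,r)-\min_rV(w,r)\big],\qquad V(w,r)=\sum_{j\le r}v(w,j).$$

If the difference of two functions of $y$ lies in an interval, so does the difference of their maxima. Hence $H$ is nonexpansive in this norm. Intersect $\mathcal D$ with a large closed ball centred at the slopes of a solution of (1). The intersection is nonempty, compact, convex and invariant, so Brouwer's theorem applies.

(c) The sequence $H_0^kv$ increases and is bounded by $\|v\|$. Its limit is a fixed point of $H_0$ that dominates $v$. By the argument in (a), it is the slope vector of a solution $V$ of (1) with zero contributions. It suffices to show that $V$ is constant.

In the discounted case $V=0$. In the undiscounted case $g=0$, so $V(S_n)$ is a supermartingale under every policy. Within the closed set of (A4), no policy can leave the minimizers of $V$, so $V$ is constant on that set. Under a maximizing policy, $V(S_n)$ is a bounded martingale and the set is reached. Hence $V$ has the same value everywhere. ∎

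**Proof of Lemma 1.** Take $\kappa_n=K_n$ for the first assertion and $\kappa_n=1$ for the second. Let $c$ be the right side of the assertion, put $y_n=v_n(w,i)/\kappa_n$, and fix $\varepsilon>0$. We use downward induction on $i$.

A late raise copies the new value of a slope $(w,j)\in\mathcal A^*$ with $j>i$. Since $Hv_n\in\mathcal C$, the right side for that slope is at most $c$. By the induction hypothesis, $y_{n+1}\le c+\varepsilon$ after every late raise.

Suppose $n$ is late and $y_{n+1}>c+\varepsilon$. Then there was no raise at time $n$. Moreover $y_{n+1}\le v_{n+1}(w,i)/\kappa_n$. For the first assertion this uses $c\ge0$ and $K_{n+1}\ge K_n$. Write $\bar\alpha_n=\alpha_n$ if $(w,i)$ is updated, and $\bar\alpha_n=0$ otherwise. We obtain

$$y_{n+1}\le y_n+\bar\alpha_n\Big(c+\frac\varepsilon2-y_n\Big)+\frac{\alpha_n\xi_n(w,i)}{\kappa_n}.\tag{12}$$

If $y_n>c+\varepsilon$ for all late $n$, the slope is raised only finitely often, and so it is updated infinitely often. Then (3), (E1) and (12) give $y_n\to-\infty$, which is impossible. Hence $y_n\le c+\varepsilon$ infinitely often.

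Consider an excursion above $c+\varepsilon$. By (12), its first step overshoots by $O(\alpha_n)$, and its remaining steps add at most a segment of the convergent series in (E1). Both amounts tend to zero. Thus $\limsup_ny_n\le c+\varepsilon$. ∎

**Proof of Lemma 2.** Let $I(w)=\{i:U(w,i)-L(w,i)=\Delta\}$. For $i\in I(w)$, (8) and (6) give

$$\Delta\le(HU)(w,i)-(HL)(w,i)\le\sum_{w'}P(w,w')\gamma(w')\Delta\le\Delta.$$

Equality has three consequences:

* $U=HU$ and $L=HL$ at $(w,i)$.
* $\gamma(w')=1$ whenever $w\to w'$.
* For $w\to w'$, every staircase $y_h$ in (6), taken with $u=L(w')$ and $u'=U(w')$, steps at $i$ and has $y_h(i)\in I(w')$.

A staircase is strictly increasing on the indices at which it steps. Hence $|I(w)|\le|I(w')|$ whenever $w\to w'$. By irreducibility, all the sets $I(w)$ have the same positive size, and $\gamma\equiv1$. Each $y_h$ therefore restricts to the unique increasing bijection from $I(w)$ to $I(w')$.

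Let this bijection send $i$ to $j$. We claim that for every nonincreasing $u$ with $L(w',j)\le u(j)\le U(w',j)$,

$$j-1\in Y(i-1,u),\qquad j\in Y(i,u),\tag{13}$$

and consequently

$$G(i,u)=C(i,j)-C(i-1,j-1)+u(j).\tag{14}$$

The staircases $y_1$ and $y_m$ give (13) for $L(w')$ and $U(w')$. Thus $C(i-1,j-1)$ and $C(i,j)$ are finite, and

$$C(i-1,j)+U(w',j)\le C(i-1,j-1),\qquad C(i,j-1)\le C(i,j)+L(w',j).$$

Suppose $u(j)$ lies strictly between its bounds. By these inequalities and (A1), every element of $Y(i-1,u)$ is at most $j-1$ and every element of $Y(i,u)$ is at least $j$. An optimal staircase must then take the values $j-1$ and $j$, which proves (13). The boundary cases follow by taking limits of $u\pm\varepsilon e$.

Next we show that the bijection preserves ties in $U$. Let $i<i'$ in $I(w)$ satisfy $U(w,i)=U(w,i')$, and let $j<j'$ be their images. Since $U=HU$ at both indices, (A2) forces $G(i,U(w'))=G(i',U(w'))$. Suppose $U(w',j)>U(w',j')$. Applying (14) to $u=\min\{U(w',\cdot),U(w',j)-\varepsilon\}$ with small $\varepsilon>0$ gives $G(i,u)<G(i',u)$, contrary to (A2). Hence $U(w',j)=U(w',j')$.

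(a) Put $\rho(w)=\min I(w)-1$ and $\varphi(w)=L(w,\rho(w)+1)$. The indices $i>\rho(w)$ with $U(w,i)=\varphi(w)+\Delta$ form an interval $\rho(w)+1,\dots,\rho(w)+q(w)$. On it, $L\le\varphi(w)$ by monotonicity and $U-L\le\Delta$, so $L=\varphi(w)$. These indices are therefore the first $q(w)$ elements of $I(w)$.

Preservation of ties gives $q(w)\le q(w')$ whenever $w\to w'$. So $q(w)$ is a constant $q$, and the bijection sends $\rho(w)+k$ to $\rho(w')+k$ for $1\le k\le q$. For $i\le\rho(w)$ we have $U(w,i)\ge\varphi(w)+\Delta$ and $U(w,i)-L(w,i)<\Delta$, so $L(w,i)>\varphi(w)$. This proves (a).

(b) Put $r=\rho(w)+\ell$ and $y_0=\rho(w')+\ell$. By (13), $y_0$ is optimal at $r$ for both constant vectors $\varphi(w')e$ and $(\varphi(w')+\Delta)e$. If $y>y_0$ is optimal for $v(w')$, then (A1) gives

$$v(w',y)\ge C(r,y-1)-C(r,y)\ge C(r,y_0)-C(r,y_0+1)\ge\varphi(w')+\Delta.$$

If $y<y_0$ is optimal, then similarly

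$$v(w',y+1)\le C(r,y)-C(r,y+1)\le C(r,y_0-1)-C(r,y_0)\le\varphi(w').$$

(c) Put $\zeta(w,w',k)=[G_{ww'}(\rho(w)+k,L(w'))-\varphi(w)]/\Delta$. Its mean is zero because $L=HL$ at this slope. When $x(w',k)\in[0,1]$, (14) shows that the middle expression in (c) equals $x(w',k)$. Otherwise, shift $v(w')$ by a multiple of $e$ so that $x(w',k)$ reaches the nearer endpoint of $[0,1]$, and apply (A3). ∎

**Proof of Lemma 3.** We begin with a noise estimate that does not involve $U$ or $L$. For a state $s=(w,r)$ and $w\to w'$, define $z_n=z_n(s,w')$ by $z_1=0$ and

$$z_{n+1}=z_n+\alpha_n1_{\{S_n=s\}}\big(1_{\{W_{n+1}=w'\}}-P(w,w')-z_n\big).$$

We claim that, almost surely, there are $\theta>1-p$ and $c<\infty$ such that for all $n$, $s$ and $w'$,

$$|z_n(s,w')|\le\delta_n(s):=c\,(1+N_{n-1}(s))^{-\theta}.\tag{15}$$

This is trivial on paths where $s\notin\mathcal S^*$. Index the recursion by the visit number $k$ and write it as $z^{k+1}=(1-a_k)z^k+a_k\epsilon_k$, with $a_k=0$ if there is no $k$th visit. Here $|\epsilon_k|\le1$. Group the indices into blocks $n(h)\le k<n(h+1)$.

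For a fixed integer $b$, consider the martingale with increments $a_k\epsilon_k1_{\{a_k\le bk^{-p}\}}$. The squares of the bounds $bk^{-p}$ sum to $O(n(h)^{-p})$ over block $h$. By the maximal Azuma–Hoeffding inequality, the probability that some partial sum in the block exceeds $n(h)^{-1/3}$ in absolute value is at most $2\exp(-c_b\,n(h)^{p-2/3})$, with $c_b>0$. This is summable, since $p>2/3$ and $n(h)\ge h$. By the Borel–Cantelli lemma and (4), almost surely the partial sums of $a_k\epsilon_k$ in block $h$ are $O(n(h)^{-1/3})$.

Summation by parts now gives, for $n(h)\le k\le n(h+1)$,

$$|z^k|\le|z^{n(h)}|\prod_{n(h)\le j<k}(1-a_j)+O(n(h)^{-1/3}).$$

By the lower bound in (4), the product over a whole late block is at most some $\lambda<1$. If $p<1$, then $n(h+1)/n(h)\to1$ and we take $\theta=1/3$. If $p=1$, this ratio is bounded and we take $\theta\in(0,1/3]$ small. In both cases we obtain $\limsup_h\lambda\,(n(h+1)/n(h))^\theta<1$. It follows that $n(h)^\theta|z^{n(h)}|$ is bounded, which proves (15). Since $p+\theta>1$, we also have

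$$\sum_n\alpha_n\delta_n(S_n)<\infty.\tag{16}$$

Now suppose that $\max_wx_n(w,q)$ does not tend to $1$. Its upper limit is $1$. So for some $\varepsilon\in(0,1/2)$ there are arbitrarily late times $m$ with $\max_wx_m(w,q)\le1-2\varepsilon$. Let $m'$ be the first later time at which this maximum exceeds $1-\varepsilon$.

By Lemma 2(b), lane $q$ cannot be entered from below during $[m,m')$. This interval therefore consists of a stretch with $\ell_n=q$ followed by a stretch with $\ell_n<q$, either of which may be empty. The slope $[w,q]$ is never raised, since $\ell_n\le q$. Within one stretch it is updated exactly at the visits to a single state $s_w$. That state is in lane $q$ for the first stretch and in lane $q-1$ for the second.

Fix a stretch and put $\tilde z_n(w)=\sum_{w'}\zeta(w,w',q)z_n(s_w,w')$. By (15), $|\tilde z_n(w)|\le\tilde\delta_n(w)$, where $\tilde\delta_n(w)$ is a fixed multiple of $\delta_n(s_w)$. If $s_w\notin\mathcal S^*$, then $s_w$ is no longer visited, and we set both quantities to zero instead. Define

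$$Z_n=\max\Big\{0,\ \max_w\big[x_n(w,q)-\tilde z_n(w)+\tilde\delta_n(w)\big]\Big\}\ \ge\ \max\{0,\max_wx_n(w,q)\}.$$

At an update of $[w,q]$ we have $\tilde z_{n+1}(w)=(1-\alpha_n)\tilde z_n(w)+\alpha_n\zeta(w,W_{n+1},q)$. Lemma 2(c) then gives

$$x_{n+1}(w,q)-\tilde z_{n+1}(w)\le(1-\alpha_n)\big(Z_n-\tilde\delta_n(w)\big)+\alpha_nZ_n.$$

So the bracket for $w$ in $Z_{n+1}$ is at most $Z_n+\alpha_n\tilde\delta_n(w)$. The bracket of a slope that is not updated cannot increase.

Over the stretch, $\max\{0,\max_wx_n(w,q)\}$ therefore grows by at most a constant times

$$\max_{s\in\mathcal S^*}\delta_m(s)+\sum_{n\ge m}\alpha_n\delta_n(S_n).$$

By (15) and (16), this tends to zero as $m\to\infty$. Two stretches cannot produce an increase of $\varepsilon$, which contradicts the choice of $m'$. The assertion about $\min_wx_n(w,1)$ follows by the mirror argument. ∎

**Proof of Proposition 3.** (a) Take periods $0,1,2$ with deterministic information and discount factor $1/2$. In period $0$, one unit may be bought at price $3/2$. In period $1$, the holding doubles. In period $2$, each unit is sold at price $4$.

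The doubling period has $G(1,u)=u(1)+u(2)$, and the other periods have constant $G$. The stated properties follow, with the discount factor making $H$ nonexpansive. Buying is strictly optimal, because it returns $8/4=2>3/2$.

Start from zero slopes. As long as nothing is bought, the first slope of period $1$ stays in $[0,4]$ and the second stays at $0$. The slope of period $0$ is then at most $2$, and its discounted value is at most $1<3/2$. So the algorithm never buys.

(b) Let the $W_n$ be independent and uniform on $\{-1,1\}$. Take $B\equiv1$, $\gamma\equiv1$ and $C_{ww'}(r,y)=w'r-|y-r|$. Then $G(1,u)=w'+\mathrm{cl}(u)$, where $\mathrm{cl}$ is the projection onto $[-1,1]$, and (A1)–(A4) hold. Write $v(w)$ for the single slope at $w$. The optimal slope vectors are the constants $c\in[-1,1]$. Use the stepsizes

$$\alpha_n=\begin{cases}N_n^{-p},&(1-2R_n)\big(v_n(-W_n)-v_n(W_n)\big)>0,\\ N_n^{-p}/2,&\text{otherwise.}\end{cases}$$

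The slopes are bounded by $\max\{2,\|v_1\|\}$. We show that the level changes infinitely often. By symmetry, it suffices to exclude the event that $R_n=0$ for all late $n$. We argue almost surely on that event.

By the conditional Borel–Cantelli lemma, $v_n(\pm1)\le1$ for late $n$, since otherwise a purchase would occur. By the mirror image of Lemma 1, $\liminf_nv_n(\pm1)\ge-1$. Put $b_n=(n/2)^{-p}/2$. The law of the iterated logarithm and $p>1/2$ give $\sum_n|N_n^{-p}/2-b_n|<\infty$. Define

$$\sigma_n=v_n(1)+v_n(-1),\quad D_n=v_n(1)-v_n(-1),\quad d_n=\tfrac12\big[\mathrm{cl}(v_n(1))+\mathrm{cl}(v_n(-1))-\sigma_n\big].$$

Then $d_n\ge0$ for late $n$, and

$$\mathbb E[\sigma_{n+1}-\sigma_n\mid\mathcal F_n]=\alpha_n\big(d_n-\tfrac12W_nD_n\big),\qquad D_{n+1}-D_n=W_n(\sigma_{n+1}-\sigma_n).\tag{17}$$

Let $\psi(t)=t+\max\{t,0\}$. Up to an absolutely summable error, $-\alpha_nW_nD_n$ equals $b_n\psi(-W_nD_{n-1})$. Given $\mathcal F_{n-1}$, the latter has mean $b_n|D_{n-1}|/2$. The associated martingales converge, and $\sigma_n$ is bounded. Therefore

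$$\sum_n\alpha_nd_n<\infty,\qquad\sum_nb_n|D_n|<\infty.\tag{18}$$

Let $f_n(t)=\sqrt{t^2+b_n}$. By (17) and (18), the conditional drift of $D_n$ is absolutely summable. Since $|f_n'|\le1$, the series $\sum_nf_n'(D_n)(D_{n+1}-D_n)$ converges.

If $n$ is late and $|D_n|\le\sqrt{b_n}$, then $|D_{n+1}-D_n|=\alpha_n(1+o(1))$ lies in $[b_n/2,3b_n]$. Also $f_n''\ge5^{-3/2}b_n^{-1/2}$ on $[-2\sqrt{b_n},2\sqrt{b_n}]$. Taylor's formula and convexity give, for some $c'>0$ and all late $n$,

$$f_n(D_{n+1})-f_n(D_n)\ge f_n'(D_n)(D_{n+1}-D_n)+c'\,b_n^{3/2}1_{\{|D_n|\le\sqrt{b_n}\}}.$$

The left sides have bounded partial sums, because $|f_{n+1}-f_n|\le\sqrt{b_n}-\sqrt{b_{n+1}}$. Hence $\sum_nb_n^{3/2}1_{\{|D_n|\le\sqrt{b_n}\}}<\infty$. The remaining terms of $\sum_nb_n^{3/2}$ are summable by (18). This is impossible for $p\le2/3$.

So purchases and sales both occur infinitely often. Relative to the optimal vector $c$, a purchase loses $1-c$ and a sale loses $1+c$. At least one of these losses is positive, so infinitely many decisions are suboptimal.

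Finally, a limit of $v_n$ would be a fixed point of $H$ by Lemma 1 and its mirror image, and hence a constant $c$. The purchases would force $c\ge1$ and the sales would force $c\le-1$. Thus $v_n$ does not converge. ∎
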